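# A Short Proof of the Multi-Source Detection Guarantee on Regular Trees under the SIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Zhu and Ying proposed the clustering and localization algorithm for finding several information sources from one snapshot of a Susceptible-Infected-Recovered (SIR) process. Their main theorem concerns well-separated sources on an infinite $(g+1)$-regular tree with infection probability $q>1/g$. It states that, with high probability, every estimator lies within a constant distance of a source. We give a short proof whose only outside ingredients are two textbook facts of probability. The proof needs no separation between the sources and covers all snapshot times at once. For $q<1$, the constant is also independent of the positions of the sources. For $q=1$, it may depend on the diameter of the source set, and this dependence is unavoidable when ties are broken arbitrarily.

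**Index Terms**—Information source detection, SIR model, farthest-first clustering, branching processes

## 1 Introduction

Source detection asks where a rumor or an epidemic began, given the state of the network at some later time. Shah and Zaman [1] analyzed the question for a single source in the SI model, where nodes never recover. Luo, Tay and Leng [2] extended their approach to several sources.

In the SIR model, nodes recover and then look like nodes that were never infected. For one source on a regular tree, Zhu and Ying [3] showed that the Jordan center of the infected nodes is close to the source with high probability when $gq>1$. Persistence of this center was studied in [4]. Multi-source versions of the Jordan center were analyzed for the SI model on trees in [5] and for the SIR model on Erdős–Rényi graphs in [6].

The work closest to ours is that of Chen, Zhu and Ying [7], who introduced the clustering and localization (CL) algorithm and bounded its error on regular trees. Theirs is the only proof of this bound that we know. It first confines the infection along the paths between sources and adapts a lemma of [3]. It then treats separately the cases of zero, one and several surviving sources, using three inductions over the nodes that the algorithm selects.

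This paper gives a simpler proof. The main observation is that the greedy selection rule, combined with the triangle inequality, places every selected node far from *every* source that still has infected nodes. This replaces the three inductions and the split by the number of surviving sources. A single inequality on the tree then controls both the cluster radii and the estimators.

Several ingredients are borrowed. Infection paths that advance in every time slot come from [3]. From [7] we take the alternative between early extinction and $S+1$ such paths, the pigeonhole lower bound on the cluster radius, and the idea of controlling the paths between sources. Choosing a branch that avoids a given set of nodes appears in [6] and [7]. Claim 1 is Gonzalez's argument for farthest-first clustering [8], and the description of an epidemic by passage times is classical (see, e.g., [9]). We prove all of these in the form needed.

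## 2 Basic Model

This section recalls the model of [7] and rewrites it in terms of passage times.

### 2.1 SIR Model

Let $G$ be the infinite tree in which every node has $g+1$ neighbors. At time $0$, the nodes of a finite nonempty set $\mathcal S$ of sources are infected and all others are susceptible. In each later time slot, every node that was in the infected state at the end of the previous slot makes one infection attempt on each neighbor, and then recovers with probability $p\in[0,1]$. An attempt succeeds with probability $q$, and a successful attempt infects the neighbor if it is susceptible. All these trials are independent, and recovery is permanent.

We may perform the trials in advance. Let $R_u$ be the number of slots from the infection of $u$ to its recovery. For each neighbor $v$ of $u$, let $Y_{uv}$ be the index of the first success in the sequence of trials from $u$ to $v$. These variables are independent and geometric on $\{1,2,\dots\}$, with parameters $p$ and $q$ respectively. If $p=0$, then $R_u=\infty$. Give the directed edge $u\to v$ the length

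$$\ell(u,v)=\begin{cases}Y_{uv}, & \text{if } Y_{uv}\le R_u,\\ \infty, & \text{otherwise.}\end{cases}$$

For arbitrary nodes $a$ and $b$, let $\ell(a,b)$ be the total length of the path directed from $a$ to $b$. It is at least the hop distance $d(a,b)$.

The infection time $t^I_v$ is $0$ if $v$ is a source. Otherwise it is the minimum of $t^I_u+\ell(u,v)$ over the neighbors $u$ of $v$. Hence

$$t_v^I=\min_{\zeta\in\mathcal S}\ell(\zeta,v). \tag{1}$$

Call the edge $u\to v$ *fast* if $Y_{uv}=1$, and *slow* otherwise. Directed edges are fast independently with probability $q$. A fast edge has length $1$, and a slow edge has length at least $2$.

### 2.2 Problem Description

The snapshot at time $t$ reveals only the finite set of currently infected nodes,

$$\mathcal V_I=\{v:\ t_v^I\le t<t_v^I+R_v\}. \tag{2}$$

The task is to locate the sources from $\mathcal V_I$ without knowing $t$. We are given an integer $S\ge2$ with $|\mathcal S|\le S$. The setting of [7] is $S=|\mathcal S|$.

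We say that $a\in\mathcal V_I$ is *associated* with a source $\zeta$ if $t_a^I=\ell(\zeta,a)$. Every node of $\mathcal V_I$ is associated with at least one source, and for such a source

$$d(\zeta,a)\le \ell(\zeta,a)\le t. \tag{3}$$

A source is *active* at time $t$ if some node of $\mathcal V_I$ is associated with it. Table 1 lists the notation.

**TABLE 1. Notations**

| Symbol | Meaning |
|---|---|
| $(a,b)$ | the path between $a$ and $b$, endpoints included |
| $d(a,b)$ | the number of edges of $(a,b)$ |
| $d(a,\mathcal N)$ | $\min_{b\in\mathcal N}d(a,b)$ |
| $\ell(a,b)$ | the passage time from $a$ to $b$ |
| $\mathcal S$, $S$ | the source set and the given bound on its size |
| $\mathcal V_I$ | the infected nodes at time $t$ |

## 3 Main Results

We restate the algorithm of [7] and then give the theorem.

### 3.1 Multi-Source Detection on Tree Networks

**Algorithm 1. Clustering and Localization [7]**

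If $|\mathcal V_I|\le S$, the estimators are the nodes of $\mathcal V_I$. Otherwise proceed as follows, resolving all choices arbitrarily.

1. Pick $e_1,e_2\in\mathcal V_I$ as far apart as possible.
2. For $i=3,\dots,S$, pick $e_i\in\mathcal V_I$ as far as possible from $\{e_1,\dots,e_{i-1}\}$. Put $\mathcal B=\{e_1,\dots,e_S\}$.
3. Assign each node of $\mathcal V_I$ to a nearest $e_i$. The nodes assigned to $e_i$ form the cluster $\mathcal V_I^{(i)}$.
4. Put $r_{\max}=\max_i\max_{a,b\in\mathcal V_I^{(i)}}\lfloor d(a,b)/2\rfloor$.
5. Let $\mathcal T$ be the union of the paths between nodes of $\mathcal B$. For each $i$, output an estimator $\gamma_i\in\mathcal T$ with $d(e_i,\gamma_i)=r_{\max}$.

Any three nodes of a tree satisfy

$$(a,b)\subset(a,c)\cup(c,b). \tag{4}$$

Thus, for each fixed $i$, the tree $\mathcal T$ is the union of the paths $(e_i,e_j)$ with $j\ne i$. Step 5 is always possible, since $r_{\max}\le d(e_1,e_2)/2\le\max\{d(e_i,e_1),d(e_i,e_2)\}$.

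Put $\mathcal B_1=\{e_2\}$, and $\mathcal B_i=\{e_1,\dots,e_{i-1}\}$ for $i\ge2$. Steps 1 and 2 give

$$d(e_i,\mathcal B_i)=\max_{a\in\mathcal V_I}d(a,\mathcal B_i),\qquad i=1,\dots,S. \tag{5}$$

### 3.2 Performance Analysis

**Theorem 1.** *Let $G$ be the infinite $(g+1)$-regular tree, and let $gq>1$, $p\in[0,1]$, $S\ge2$ and $1\le|\mathcal S|\le S$. For every $\epsilon>0$ there is a constant $d_\epsilon$ such that the following holds with probability at least $1-\epsilon$. At every time $t$, and however the choices in Algorithm 1 are resolved, every estimator $\gamma$ satisfies*

$$d(\gamma,\mathcal S)\le d_\epsilon .$$

*If $q<1$, then $d_\epsilon$ depends only on $\epsilon,g,p,q$ and $S$. If $q=1$, it depends only on these parameters and the diameter of $\mathcal S$. In both cases it is independent of $t$ and of the size of the infected subnetwork.*

This contains Theorem 1 of [7], which also assumes that $g>2$ and that the sources are far apart. The proof in [7] uses $p(1-q)>0$ and takes $t$ much larger than all distances between sources. In that regime it gives a constant independent of the source positions, and so does the theorem above. Appendix A shows that for $q=1$ no such constant works for all tie-breaking rules.

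The proof, given in Section 4, has three steps.

1. With high probability, each source either dies out early or launches $S+1$ paths of fast edges. Moreover, a long path from one source toward another soon contains many slow edges (Lemma 2). The rest of the proof is deterministic.
2. Up to additive constants, each $e_i$ is at distance $t$ from its source and at distance at least $2t$ from the other selected nodes. Every infected node is within $2t$ of $\mathcal B$ (Claims 1–3).
3. Consequently $r_{\max}$ is close to $t$, and moving $r_{\max}$ hops from $e_i$ inside $\mathcal T$ ends near the source of $e_i$ (Claim 4 and the final calculation).

## 4 Proof of Theorem 1

We use two standard facts [10, Ch. 4].

- A Galton–Watson process whose offspring mean exceeds $1$ survives with positive probability.
- *Lévy's zero–one law.* If $\mathcal F_n$ is an increasing sequence of $\sigma$-fields and $E\in\sigma(\bigcup_n\mathcal F_n)$, then $P(E\mid\mathcal F_n)\to\mathbf 1_E$ almost surely.

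Root $G$ at a source $\zeta$, so that level $n$ consists of the nodes at distance $n$ from $\zeta$. A *fast ray* is an infinite path of fast edges directed away from $\zeta$. For an integer $K\ge1$, we say that:

- $\zeta$ is *$K$-extinct* if $\ell(\zeta,v)+R_v\le K$ for every $v$ with $\ell(\zeta,v)<\infty$;
- $\zeta$ is *$K$-surviving* if some level contains distinct nodes $u_0,\dots,u_S$ such that each $u_j$ starts a fast ray and satisfies $\ell(\zeta,u_j)\le K$.

Neither property involves the other sources, and both are preserved when $K$ increases.

**Lemma 2.** *There are integers $K\ge1$ and $L\ge2K$, depending only on the quantities allowed for $d_\epsilon$ in Theorem 1, such that with probability at least $1-\epsilon$ both of the following hold.*

*(A) Every source is $K$-extinct or $K$-surviving.*

*(B) For all sources $\zeta,\zeta'$ with $d(\zeta,\zeta')\ge L$, more than $2K$ of the first $L$ edges of the path directed from $\zeta$ to $\zeta'$ are slow.*

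**Proof.** Root $G$ at a source $\zeta$, and let $E$ be the event that $\zeta$ is $K$-surviving for some $K$. Let $\mathcal F_n$ be generated by the variables $R_u$ and $Y_{uv}$ with $d(\zeta,u)<n$. Let $D_n\in\mathcal F_n$ be the event that $\ell(\zeta,v)<\infty$ for some $v$ on level $n$.

The descendants reached from a non-root node through fast edges form a Galton–Watson tree of mean $gq>1$. So the node starts a fast ray with some probability $\rho>0$.

For $n\ge1$, on $D_n$, take the first node $v$ on level $n$, in a fixed order, with $\ell(\zeta,v)<\infty$. It has $g^S\ge S+1$ descendants on level $n+S$. If all of them are joined to $v$ by fast edges and start fast rays, then $E$ occurs. The variables below $v$ are independent of $\mathcal F_n$, so

$$P(E\mid\mathcal F_n)\ \ge\ q^{\,g+g^2+\dots+g^S}\rho^{\,g^S}\,\mathbf 1_{D_n}.$$

By Lévy's law, $E$ occurs almost surely on $\bigcap_nD_n$.

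If $p=0$, this intersection has probability one. If $p>0$, all $R_v$ are almost surely finite. Outside the intersection only finitely many $v$ have $\ell(\zeta,v)<\infty$, so there $\zeta$ is almost surely $K$-extinct for some $K$. In either case, the probability that $\zeta$ is neither $K$-extinct nor $K$-surviving tends to $0$ as $K\to\infty$. By symmetry it does not depend on $\zeta$. Choose $K$ to make it at most $\epsilon/(2S)$. Then (A) fails with probability at most $\epsilon/2$.

If $q<1$, then (B) fails with probability at most $S^2\,P(\mathrm{Bin}(L,1-q)\le2K)$, which is at most $\epsilon/2$ for a large enough $L\ge2K$. If $q=1$, choose $L\ge2K$ larger than the diameter of $\mathcal S$, so that (B) is vacuous. □

From now on, assume (A) and (B), and fix any time $t$ and any run of the algorithm. We show that every estimator is within $5L$ of a source.

**Claim 1.** *If $|\mathcal V_I|>S$, then $d(a,e_i)\le2t$ for every $i$ and every $a\in\mathcal V_I^{(i)}$.*

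**Proof of Claim 1.** Since $d(a,e_i)=d(a,\mathcal B)$, we may assume $a\notin\mathcal B$. For $j<k$, (5) gives

$$d(e_k,e_j)\ge d(e_k,\mathcal B_k)\ge d(a,\mathcal B_k)\ge d(a,\mathcal B).$$

So the $S+1$ nodes of $\mathcal B\cup\{a\}$ are pairwise at least $d(a,\mathcal B)$ apart. Two of them are associated with the same source, and by (3) these two are at most $2t$ apart. □

This settles the times $t<K$. If $|\mathcal V_I|\le S$, every estimator is within $t$ of a source by (3). Otherwise Claim 1 gives $r_{\max}\le2t$, so $d(\gamma_i,\mathcal S)\le r_{\max}+t\le3t<5L$.

An empty snapshot has no estimators. We therefore assume that $t\ge K$ and $\mathcal V_I\ne\emptyset$. In particular, some source is active.

**Claim 2.** *Let $\zeta$ be an active source. There are $S+1$ distinct nodes of $\mathcal V_I$ at pairwise distances at least $2(t-K)$. Moreover, every nonempty set $\mathcal N$ of at most $S$ nodes satisfies*

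$$\max_{a\in\mathcal V_I}d(a,\mathcal N)\ \ge\ d(\zeta,\mathcal N)+t-2K. \tag{6}$$

**Proof of Claim 2.** A node $a\in\mathcal V_I$ associated with $\zeta$ has $\ell(\zeta,a)+R_a>t\ge K$ by (2). So $\zeta$ is not $K$-extinct, and by (A) it is $K$-surviving. Root $G$ at $\zeta$ and take $u_0,\dots,u_S$ as in the definition.

Follow the infection times along the fast ray from $u_j$. By (1), they start at a value at most $K\le t$. They increase by at most one per hop, and they are unbounded because $t_v^I\ge d(v,\mathcal S)$. Hence the ray contains a node $w_j$ with $t^I_{w_j}=t$, and $d(u_j,w_j)\ge t-K$. By (2), $w_j\in\mathcal V_I$.

The subtrees rooted at $u_0,\dots,u_S$ are disjoint, so $w_0,\dots,w_S$ prove the first assertion. One of these subtrees, say that of $u_j$, contains no node of $\mathcal N$. Since $d(\zeta,u_j)\le K$, every $b\in\mathcal N$ satisfies

$$d(w_j,b)=d(w_j,u_j)+d(u_j,b)\ge(t-K)+(d(\zeta,b)-K).$$

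This proves (6). □

By Claim 2 we have $|\mathcal V_I|>S$, so Steps 1–5 are executed. Two of the $S+1$ nodes in that claim share a cluster, whence

$$r_{\max}\ge t-K. \tag{7}$$

**Claim 3.** *For every active source $\zeta$ and all $i\neq j$,*

$$d(e_i,\zeta)\ge t-2K\qquad\text{and}\qquad d(e_i,e_j)\ge2t-4K.$$

**Proof of Claim 3.** The triangle inequality, (5) and (6) give

$$d(e_i,\zeta)+d(\zeta,\mathcal B_i)\ \ge\ d(e_i,\mathcal B_i)\ \ge\ d(\zeta,\mathcal B_i)+t-2K. \tag{8}$$

Canceling $d(\zeta,\mathcal B_i)$ proves the first bound for every $i$. That bound implies $d(\zeta,\mathcal B_i)\ge t-2K$. Substituting this into the right side of (8) gives $d(e_i,e_j)\ge d(e_i,\mathcal B_i)\ge2t-4K$ for $j<i$. □

Let $G_s$ be the smallest subtree of $G$ containing all the sources, and let $x_i$ be the node of $G_s$ nearest to $e_i$. Every path from $e_i$ to a source passes through $x_i$.

**Claim 4.** *For every $i$, we have $d(x_i,\mathcal S)<L$ and $d(e_i,x_i)\le t$. Moreover,*

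$$d(x_i,a)\le\max\{t,\ d(e_i,a)-t+2L\}\qquad\text{for all }a\in\mathcal V_I. \tag{9}$$

**Proof of Claim 4.** Let $e_i$ be associated with $\zeta$. By (3) and Claim 3,

$$\ell(\zeta,e_i)\le t\le d(\zeta,e_i)+2K,$$

so the path from $\zeta$ to $e_i$ has at most $2K$ slow edges. Since $x_i\in G_s$, its initial segment $(\zeta,x_i)$ is also an initial segment of the path from $\zeta$ to some source. Thus (B) forces $d(\zeta,x_i)<L$. As $d(e_i,x_i)=d(e_i,\zeta)-d(\zeta,x_i)$ and $L\ge2K$, we get

$$t-2L\le d(e_i,x_i)\le t.$$

Now let $a\in\mathcal V_I$ be associated with $\zeta'$. By (4), $x_i\in(e_i,\zeta')\subset(e_i,a)\cup(a,\zeta')$. If $x_i\in(a,\zeta')$, then $d(x_i,a)\le t$ by (3). If $x_i\in(e_i,a)$, then $d(x_i,a)=d(e_i,a)-d(e_i,x_i)\le d(e_i,a)-t+2L$. □

We finish by applying (9) twice. First take $a\in\mathcal V_I^{(i)}$. By Claim 1 and (9), the whole cluster lies within $t+2L$ of $x_i$. This holds for every $i$, so

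$$r_{\max}\le t+2L. \tag{10}$$

Next fix $i$, choose $j\ne i$ with $\gamma_i\in(e_i,e_j)$, and take $a=e_j$. Claim 3 gives $d(e_i,e_j)\ge2t-2L$, so the second term in (9) attains the maximum:

$$d(x_i,e_j)\le d(e_i,e_j)-t+2L. \tag{11}$$

By (4), $\gamma_i$ lies on $(e_i,x_i)$ or on $(x_i,e_j)$. In the first case, Claim 4 and (7) give

$$d(\gamma_i,x_i)=d(e_i,x_i)-r_{\max}\le K.$$

In the second case, (10) and (11) give

$$d(\gamma_i,x_i)=d(x_i,e_j)-d(\gamma_i,e_j)=d(x_i,e_j)-d(e_i,e_j)+r_{\max}\le4L.$$

Since $d(x_i,\mathcal S)<L$, both cases yield $d(\gamma_i,\mathcal S)\le5L$. Conditions (A) and (B) involve neither $t$ nor the choices of the algorithm, so Theorem 1 holds with $d_\epsilon=5L$. □

## 5 Conclusion

We gave a short proof of the constant-distance guarantee of Chen, Zhu and Ying for the CL algorithm on regular trees with $gq>1$. Randomness enters through one lemma, and the remainder uses only the pigeonhole principle and distances in a tree. The guarantee holds at all times simultaneously, for sources at any mutual distances, and with only an upper bound on their number. Its constant is uniform over the source positions when $q<1$.

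## Appendix A: Dependence on the Source Positions When $q=1$

This example is not used in the proof. It shows that for $q=1$ the constant in Theorem 1 cannot be independent of the source positions, even for widely separated sources.

Identify a two-way infinite path of $G$ with the integers. Take $S=3$, sources $0$, $2N$ and $6N$, and a time $t>N\ge1$. For $k\in\{N,3N,5N\}$, let $a_k$ be a node at distance $t-N$ from $k$ whose path to $k$ uses no edge of the integer line. Since $q=1$, we have $t^I_v=d(v,\mathcal S)$ for all $v$. So $\mathcal V_I$ contains $-t$, $6N+t$ and the three nodes $a_k$.

No two infected nodes are more than $2t+6N$ apart, so Step 1 may pick $e_1=-t$ and $e_2=6N+t$. Every infected node is within $2t+2N$ of $\{e_1,e_2\}$, with equality for $a_{3N}$. So Step 2 may pick $e_3=a_{3N}$.

Both $a_N$ and $a_{5N}$ are at distance $2t$ from $e_3$ and at least $2t$ from $e_1$ and $e_2$, so Step 3 may assign both to $e_3$. They are $2t+2N$ apart, which gives $t+N\le r_{\max}\le t+3N$. Therefore $\gamma_2$ lies on the integer line between $3N$ and $5N$, and $d(\gamma_2,\mathcal S)\ge N$. Here $N$ is arbitrary.

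## References

[1] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 5163–5181, 2011.

[2] W. Luo, W. P. Tay, and M. Leng, "Identifying infection sources and regions in large networks," *IEEE Trans. Signal Process.*, vol. 61, no. 11, pp. 2850–2865, 2013.

[3] K. Zhu and L. Ying, "Information source detection in the SIR model: A sample path based approach," in *Proc. Inform. Theory Appl. Workshop*, 2013, arXiv:1206.5421.

[4] S. Pattathil, N. Karamchandani, and D. Shah, "Persistence of the Jordan center in random growing trees," arXiv:1712.08712, 2017.

[5] W. Luo, W. P. Tay, and M. Leng, "On the universality of Jordan centers for estimating infection sources in tree networks," arXiv:1411.2370, 2014.

[6] K. Zhu, Z. Chen, and L. Ying, "Catch'em all: Locating multiple diffusion sources in networks with partial observations," arXiv:1611.06963, 2016.

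[7] Z. Chen, K. Zhu, and L. Ying, "Detecting multiple information sources in networks under the SIR model," *IEEE Trans. Netw. Sci. Eng.*, vol. 3, no. 1, 2016, doi:10.1109/TNSE.2016.2523804.

[8] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theor. Comput. Sci.*, vol. 38, pp. 293–306, 1985.

[9] J. T. Cox and R. Durrett, "Limit theorems for the spread of epidemics and forest fires," *Stochastic Process. Appl.*, vol. 30, pp. 171–191, 1988.

[10] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge, U.K.: Cambridge Univ. Press, 2019.
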